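# Feasibility of Averaged Derivative-Free Stochastic SQP: Limit Laws and the Cost of Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum makes the limiting covariance of averaged derivative-free stochastic sequential quadratic programming (SSQP) independent of the sketching solver. That covariance vanishes in directions normal to the constraints, so it determines neither the constraint violation nor the objective gap. We find the limit laws of both and show that sketching changes their rate. With any fixed number of Kaczmarz steps, the violation generically decays more slowly than $t^{-3/5}$. With an exact solver, or any sketch that retains the constraint rows, it decays faster than $t^{-3/4}$. We also prove a comparison inequality for self-normalized Gaussian processes with time-varying variance. For solvers of the second kind, it makes random-scaling intervals with a 10% burn-in valid uniformly over all directions. With Kaczmarz steps, the same 95% intervals can have limiting coverage zero.

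## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x)=0,
$$
where $c:\mathbb R^d\to\mathbb R^m$ and only function values are observed. Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top c(x)$. At a regular local solution $\theta^\star=(x^\star,\lambda^\star)$, write
$$
G=\nabla c(x^\star),\qquad W=\nabla^2\mathcal L(\theta^\star)=\begin{pmatrix}B&G^\top\\G&0\end{pmatrix},\qquad N=(G,\ 0).
$$

Online inference for $\theta^\star$ by sketched SSQP was developed by Na and Mahoney (2025) and Du et al. (2025). In their methods, sketching inflates the limiting covariance. Na (2025) introduced a derivative-free method with momentum and exact linear solves. Ye and Na (2026) added sketching, obtaining SDF-SSQP, and proved that its averaged iterate satisfies $\sqrt t(\bar\theta_t-\theta^\star)\Rightarrow\mathcal N(0,\Sigma)$, with $\Sigma$ independent of the sketch. Wang et al. (2026) proved the corresponding statement for unconstrained Newton methods.

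However, $\Sigma N^\top=0$, and the inference theorem of Ye and Na (2026) excludes the *normal directions* $\operatorname{range}(N^\top)$. These contain the gradients of all the constraints, and also $\nabla f(x^\star)=-G^\top\lambda^\star$. The existing limit theorems therefore say only that $c(\bar x_t)$ and $f(\bar x_t)-f(x^\star)$ are $o_p(t^{-1/2})$.

In this paper, we ask how feasible the averaged iterate is, and whether the answer depends on the solver. For stepsizes of order $k^{-p_1}$ and momentum weights of order $k^{-p_2}$, the generic answer is as follows.

| Solver | Order of $c(\bar x_t)$ | Limit |
|---|---|---|
| Kaczmarz, $p_1+2p_2<2$ | $t^{-p_2}$ | deterministic |
| Kaczmarz, $p_1+2p_2\ge2$ | $t^{-1+p_1/2}$ | Gaussian |
| Exact, or a sketch retaining the constraint rows | $t^{-(1+p_2)/2}$ | Gaussian |

**Technical Contributions.**

(a) **The cost of sketching.** Theorem 3.5 identifies two effects of a general sketch. It leaks the last-iterate error into the normal directions, and it turns correlation between Hessian noise and gradient noise into a bias. The closest result we know is by Liang et al. (2022), who found a bias–variance transition for the last iterate of a linearly constrained method with occasional projections.

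(b) **A faster law for solvers that keep the constraints.** Theorem 3.7 gives a functional limit at the smaller scale. It is driven by the product of the derivative-free Jacobian noise and the gradient noise, and is independent of the first-order limit.

(c) **Inference in all directions.** This new limit has time-varying variance, for which random scaling is not pivotal (Casini, 2021). Theorem 4.1 gives a condition under which it is nevertheless conservative. This is an analogue, for the statistic of Kiefer et al. (2000), of the inequality of Bakirov and Székely (2005) for Student's statistic.

**Organization and notation.** Section 2 recalls the method, Section 3 gives the limit laws, and Section 4 treats inference. Proofs are in the appendices.

Let $n=d+m$. We write $X_k\prec a_k$, or $X_k=O_\prec(a_k)$, if almost surely $\|X_k\|=O(k^\varepsilon a_k)$ for every $\varepsilon>0$. We write $X_k\ll a_k$ if $X_k\prec k^{-\varepsilon}a_k$ for some fixed $\varepsilon>0$. Primal vectors and matrices are padded with zeros when dimension $n$ is needed. The symbol $\mathbb B$ denotes standard Brownian motion.

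## 2 Sketched Derivative-Free SSQP

We recall the method of Ye and Na (2026). Its sequences $\alpha_k,\beta_k,b_k,\tilde b_k$ are positive multiples of $(k+1)^{-p_i}$, $i=1,\dots,4$, with $\beta_k\le1$. We use their parameter range
$$
\tfrac34<p_1<1,\qquad \tfrac12<p_2<2p_1-1,\qquad p_3>\tfrac14,\qquad p_4>\tfrac{p_3}2+\tfrac{1-p_2}4. \tag{1}
$$

Iteration $k$ draws a sample $\xi_k$ and directions $\Delta_k,\tilde\Delta_k$. With $x_k^\pm=x_k\pm b_k\Delta_k$ and entrywise reciprocals, the derivatives of a scalar function $h$ are estimated by
$$
\hat\nabla h=\frac{h(x_k^+)-h(x_k^-)}{2b_k}\Delta_k^{-1},
$$
$$
\hat\nabla^2h=\frac{h(x_k^++\tilde b_k\tilde\Delta_k)-h(x_k^+)-h(x_k^-+\tilde b_k\tilde\Delta_k)+h(x_k^-)}{2b_k\tilde b_k}\operatorname{sym}(\tilde\Delta_k^{-1}\Delta_k^{-\top}).
$$

Put $\mathcal L(x,\lambda;\xi)=F(x;\xi)+\lambda^\top c(x)$. Let $\bar g_k,\bar G_k,\bar B_k$ be moving averages, with weight $\beta_k$ on the newest term, of $\hat\nabla F(\cdot;\xi_k)$, the rowwise estimate $\hat\nabla c$, and $\hat\nabla^2\mathcal L(\cdot,\lambda_k;\xi_k)$. Safeguards replace $\bar G_k,\bar B_k$ by $\tilde G_k,\tilde B_k$ so that the following symmetric Newton system is nonsingular:
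$$
\tilde W_kz=-\bar\nabla\mathcal L_k,\qquad
\tilde W_k=\begin{pmatrix}\tilde B_k&\tilde G_k^\top\\\tilde G_k&0\end{pmatrix},\qquad
\bar\nabla\mathcal L_k=\binom{\bar g_k+\tilde G_k^\top\lambda_k}{c(x_k)}.
$$

Starting from zero, the solver projects successively onto the solution sets of $S_{k,j}^\top(\tilde W_kz+\bar\nabla\mathcal L_k)=0$, for $j=1,\dots,s$. Let $\Pi_S(M)$ be the orthogonal projector onto $\operatorname{range}(MS)$. The update is
$$
z_k=-\Big(I-\prod_{j=1}^s\big(I-\Pi_{S_{k,j}}(\tilde W_k)\big)\Big)\tilde W_k^{-1}\bar\nabla\mathcal L_k,\qquad
\theta_{k+1}=\theta_k+\bar\alpha_kz_k,
$$
and the output is $\bar\theta_t=t^{-1}\sum_{k<t}\theta_k$.

The *Kaczmarz sketch* takes $S$ to be a uniformly random coordinate vector. We call a sketch *constraint-preserving* if $\operatorname{range}(S)\supseteq\{0\}\times\mathbb R^m$ almost surely. The exact solver, $S=I$, is one example.

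**Remark 2.1.** Appending the last $m$ coordinate vectors makes any sketch constraint-preserving and can only increase $\Pi_S$. For the Kaczmarz sketch, this is the subspace-constrained iteration of Lok and Rebrova (2024). It costs $O(dm^2+snm)$ per outer iteration, which remains $O(n^2)$ for bounded $m$ and $s=O(n)$.

## 3 Limit Laws of the Constraint Violation

### 3.1 Local assumptions and convergence rates

Let $\mathcal F_k$ contain all randomness through iteration $k$, including the stepsize.

**Assumption 3.1.** We have $\nabla\mathcal L(\theta^\star)=0$, and $W$ is invertible. On a ball around $x^\star$, the functions $F(\cdot;\xi)$ and $c$ have $C^4$ norms at most $L(\xi)$, where $L\ge1$ has finite moments of all orders.

**Assumption 3.2.** The variables $\xi_k,\Delta_k,\tilde\Delta_k,S_{k,1},\dots,S_{k,s}$ are independent of each other and of $\mathcal F_{k-1}$. Their laws do not depend on $k$, and $S_{k,j}\sim S$. The directions have independent symmetric entries whose absolute values are bounded above and away from zero. Finally, $P:=\mathbb E[\Pi_S(W)]\succ0$.

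**Assumption 3.3.** Almost surely, $\theta_k\to\theta^\star$, the safeguards are eventually inactive, and $\bar\alpha_k=\mu\alpha_k+O(\alpha_k^{3/2})$. Here $\mu>0$ is a random variable with finitely many values.

Ye and Na (2026) also assume convergence in their local analysis, and they prove that their safeguards become inactive. We require more smoothness and more moments than they do. Our stepsize condition covers their adaptive rule with gap exponent $p\ge3/2$, including the usual choice $p=2$.

Define the centered noise variables
$$
\mathsf g=\Delta^{-1}\Delta^\top\nabla_x\mathcal L(\theta^\star;\xi),\qquad
\mathsf J=G(\Delta\Delta^{-\top}-I),
$$
$$
\mathsf H=\big(\Delta^\top\nabla_x^2\mathcal L(\theta^\star;\xi)\tilde\Delta\big)\operatorname{sym}(\tilde\Delta^{-1}\Delta^{-\top})-B.
$$
A subscript $k$ denotes their values at iteration $k$. Put $\Omega=\operatorname{Cov}(\mathsf g)\in\mathbb R^{d\times d}$ and $\Sigma=W^{-1}\operatorname{diag}(\Omega,0)W^{-1}$. Since $NW^{-1}=(0,I_m)$, we have $\ker\Sigma=\operatorname{range}(N^\top)$ when $\Omega\succ0$. We also write
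$$
\delta_k=\theta_k-\theta^\star,\qquad \mathcal S_t=\sum_{k<t}\delta_k,\qquad c_k=c(x_k),\qquad\Gamma_t=\sum_{k<t}\beta_k\asymp t^{1-p_2}.
$$

Condition (1) and Assumptions 3.1–3.3 are in force from now on.

**Lemma 3.4.** We have $\delta_k\prec\sqrt{\alpha_k}$, $z_k\prec\sqrt{\beta_k}$, and $\mathcal S_t+W^{-1}\sum_{k<t}\mathsf g_k\ll\sqrt t$. Moreover,
$$
t\,c(\bar x_t)=N\mathcal S_t+O_\prec(1)=\sum_{k<t}c_k+O_\prec(t\alpha_t), \tag{2}
$$
$$
f(\bar x_t)-f(x^\star)=-\lambda^{\star\top}c(\bar x_t)+O_\prec(1/t). \tag{3}
$$

*Proof.* See Appendix B.1.

By (3), each limit law below also gives the law of the signed objective gap.

### 3.2 General sketches

For symmetric $M$ near $W$, let $A(M)=I-(I-\mathbb E[\Pi_S(M)])^s$. Write $A=A(W)\succ0$, and let $A'[\cdot]$ be the derivative at $W$.

**Theorem 3.5 (Constraint violation under sketching).** We have
$$
\sqrt{\mu\alpha_t}\,\big(t\,c(\bar x_t)-\Gamma_t\nu\big)\Rightarrow\mathcal N(0,\Lambda),
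$$
where
$$
\nu=-\tfrac12NA^{-1}\mathbb E\big[A'[\mathsf H]W^{-1}\mathsf g\big],\qquad
\Lambda=\int_0^\infty Ne^{-uA}\Sigma e^{-uA}N^\top du.
$$
If $\Omega\succ0$, then $\Lambda\succ0$ if and only if no eigenvector of $P$ is a normal direction.

*Proof.* See Appendix B.2.

For the exact solver, $A(\cdot)\equiv I$, so both $\nu$ and $\Lambda$ vanish. The next result shows that they generically do not vanish for Kaczmarz steps. Let $\mathcal K$ be the cross-covariance tensor of $\nabla^2F(x^\star;\xi)$ and $\nabla F(x^\star;\xi)$.

**Proposition 3.6.** Use Kaczmarz sketches and Rademacher directions, and suppose $\Omega\succ0$. For every $1\le m\le d$ and $s\ge1$, we have $\Lambda\succ0$ and $\nu\ne0$ for all $(B,G,\mathcal K)$ outside a proper algebraic set.

*Proof.* See Appendix B.3.

Every triple arises from a problem: take $c(x)=Gx$ and $F(x;\xi)=\xi^\top x+\frac12x^\top(B+\sum_i\xi_i\mathcal K_i)x$, with $\xi\sim\mathcal N(0,I)$.

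The generic violation therefore has exact order $t^{-\min\{p_2,\,1-p_1/2\}}$. Under (1), this exponent is less than $3/5$. A larger fixed $s$ changes the constants but not the exponent.

### 3.3 Constraint-preserving sketches

**Theorem 3.7 (Functional CLT at two scales).** Suppose the sketch is constraint-preserving, and put $\Lambda_0=\frac14\mathbb E[\mathsf JA\Sigma A\mathsf J^\top]$. Then, in the Skorokhod space on $[0,1]$,
$$
\Big(\frac{\mathcal S_{\lfloor ut\rfloor}}{\sqrt t},\ \frac{N\mathcal S_{\lfloor ut\rfloor}}{\sqrt{\Gamma_t}}\Big)
\Rightarrow\Big(\Sigma^{1/2}\mathbb B(u),\ \Lambda_0^{1/2}\tilde{\mathbb B}(u^{1-p_2})\Big),
$$
where $\mathbb B,\tilde{\mathbb B}$ are independent Brownian motions. In particular,
$$
t\,c(\bar x_t)/\sqrt{\Gamma_t}\Rightarrow\mathcal N(0,\Lambda_0).
$$
If $\Omega\succ0$ and $d\ge m+2$, then $\Lambda_0\succ0$.

*Proof.* See Appendix B.4.

The exponent is now $(1+p_2)/2$, which ranges over $(3/4,1)$. At the values $(p_1,p_2)=(0.751,0.501)$ used by Ye and Na (2026), retaining the constraint rows improves the generic rate from $t^{-0.501}$ to $t^{-0.7505}$.

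## 4 Online Inference in All Directions

For a path $X$ on $[0,1]$, define
$$
T(X)=X(1)\Big/\Big(\int_0^1(X(u)-uX(1))^2du\Big)^{1/2}.
$$
For a level $\phi$, the critical value $U$ solves $\mathbb P(|T(\mathbb B)|>U)=\phi$. It is $5.323$ at 90% confidence and $6.747$ at 95% (Abadir and Paruolo, 1997).

Fix a burn-in fraction $r\in[0,1)$. Let $t_0=\lfloor rt\rfloor$, $t_1=t-t_0$, and $X_j=\sum_{k=t_0}^{t_0+j-1}w^\top\theta_k$. The random-scaling interval (Lee et al., 2022) for $w^\top\theta^\star$ is
$$
I_t(w)=\frac{X_{t_1}}{t_1}\pm\frac U{t_1}\Big(\frac1{t_1}\sum_{j=1}^{t_1}\big(X_j-\tfrac j{t_1}X_{t_1}\big)^2\Big)^{1/2}.
$$

For nearly normal $w$, both limits in Theorem 3.7 contribute, and their sum has nonconstant variance. We control this with the following inequality.

**Theorem 4.1 (Gaussian comparison).** Let $\sigma\in C^2[0,1]$ be positive, with $\int\sigma=1$ and $\sigma^{-3/2}$ concave. Suppose some $\psi\in C^1[0,1]$ satisfies
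$$
\int_0^1\psi=1,\qquad \int_0^1\big(\sigma^2\psi^2+U^{-2}\psi'^2\big)\le1. \tag{4}
$$
Then $X(u)=\int_0^u\sigma\,d\mathbb B$ satisfies $\mathbb P(|T(X)|\ge U)\le\mathbb P(|T(\mathbb B)|\ge U)$.

*Proof.* See Appendix C.1.

As in Bakirov and Székely (2005) and Müller and Watson (2022), we express rejection through a quadratic form with at most one positive eigenvalue. Condition (4) bounds that eigenvalue, and the classical Liouville substitution bounds all the others.

**Lemma 4.2.** Let $r\in[0.1,1)$, $p\in(0,1]$, and $U\ge5$. Suppose $\sigma^2(u)=a_0+a_1(r+(1-r)u)^{-p}$, with $a_0,a_1\ge0$ and $\int\sigma=1$. Then the hypotheses of Theorem 4.1 hold.

*Proof.* See Appendix C.2.

**Theorem 4.3 (Coverage).** In (a) and (b), suppose the sketch is constraint-preserving, $\Omega\succ0$, and $\Lambda_0\succ0$.

(a) If $r\ge0.1$ and $U\ge5$, then
$$
\lim_{t\to\infty}\ \inf_{w\ne0}\ \mathbb P\big(w^\top\theta^\star\in I_t(w)\big)=1-\phi.
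$$

(b) If $r=0$ and $U\ge6.4$, the limiting coverage is at least $1-\phi$ for every fixed $w\ne0$.

(c) For a general sketch, suppose $p_1+2p_2<2$ and $r\ge0.1$. Let $w=N^\top v$ with $v^\top\nu\ne0$. Then, almost surely, the 95% interval excludes $w^\top\theta^\star$ for all large $t$.

*Proof.* See Appendix C.3.

The exponents, burn-in and confidence level used in the experiments of Ye and Na (2026) meet the tuning conditions of both (a) and (c). With that tuning, the choice of solver alone can separate uniform validity from zero worst-case coverage. This is consistent with their theorem, which concerns fixed directions that are not normal.

## 5 Conclusion

Momentum removes the effect of sketching at scale $t^{-1/2}$, but sketching can still slow feasibility and the objective gap by a power of $t$. Retaining the constraint rows restores the rate of the exact solver and gives intervals that are valid uniformly over directions.

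Our results are local and asymptotic for fixed $s$, and we have not quantified the sample size at which the rates separate. We have also not settled whether Theorem 4.3(a) holds for burn-in fractions below $0.1$.

## Appendix A. Preliminary Lemmas

Condition (1) implies
$$
\beta_k,\ b_k^2,\ \tilde b_k\sqrt{\beta_k},\ \frac{\alpha_k}{\sqrt{\beta_k}}\ll k^{-1/2},\qquad
\sqrt{\alpha_k\beta_k},\ \beta_k^{3/2},\ \tilde b_k^2\sqrt{\beta_k}\ll k^{p_1/2-1}\ll k^{-1/2}, \tag{A.1}
$$
and $t\alpha_t\ll\sqrt{\Gamma_t}\ll t^{p_1/2}$. The first lemma collects standard estimates.

**Lemma A.1.** Let $\gamma_k$ be a positive multiple of $(k+1)^{-a}$, with $0<a<1$, and let $M$ be symmetric positive definite.

(a) If $y_{k+1}=(I-\gamma_kM+o(\gamma_k))y_k+\gamma_ku_k$ and $u_k\prec k^{-q}$, then $y_k\prec k^{-q}$.

In (b) and (c), let $u_k$ be conditionally centered. Suppose its conditional $L^j$ norms are at most $C_j\eta_k$ for every $j$, where $\eta_k\prec k^{-q}$ is predictable.

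(b) If $y_{k+1}=(I-\gamma_kM)y_k+\gamma_ku_k$, then $y_k\prec\sqrt{\gamma_k}\,k^{-q}$.

(c) We have $\sum_{k<t}u_k\prec1+t^{1/2-q}$.

*Proof.* In (a), the matrix eventually has norm at most $1-\kappa\gamma_k$ for some $\kappa>0$. A power of $k$ changes by a relative amount $O(1/k)=o(\gamma_k)$ per step, so induction gives the claim. In particular, the effect of finitely many inputs decays faster than any power.

For (b), multiply $u_k$ by $\mathbf 1\{\eta_k\le(k+1)^{\varepsilon-q}\}$, which changes finitely many terms, and take $y_0=0$. The Burkholder and Minkowski inequalities give
$$
\|y_k\|_{L^j}^2\lesssim\sum_{i<k}\gamma_i^2(i+1)^{2\varepsilon-2q}e^{-2\kappa\sum_{i<l<k}\gamma_l}\lesssim\gamma_kk^{2\varepsilon-2q}.
$$
Markov's inequality with large $j$ and the Borel–Cantelli lemma finish the argument.

For (c), the series $\sum_{k\ge1}u_kk^{-\max\{1/2-q,0\}-\varepsilon}$ has finite predictable variation, so it converges. Apply Kronecker's lemma. ∎

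For a sequence $u$, set $\langle u\rangle_{-1}=0$ and $\langle u\rangle_k=(1-\beta_k)\langle u\rangle_{k-1}+\beta_ku_k$. Suppose the $u_k$ are i.i.d. and centered, with all moments finite. Then $\langle u\rangle_k\prec\sqrt{\beta_k}$. With $D_k=(\beta_k^{-1}-1)\langle u\rangle_{k-1}\prec\beta_k^{-1/2}$, we have
$$
\langle u\rangle_k=u_k+D_k-D_{k+1}+O_\prec(k^{p_2/2-1}). \tag{A.2}
$$
Indeed, the remainder equals $(\beta_{k+1}^{-1}-\beta_k^{-1})\langle u\rangle_k$. Wang et al. (2026) use a similar summation by parts.

**Lemma A.2.** Let $(u_k,y_k)$ be i.i.d. and centered, with all moments finite, and let $\circ$ be a bilinear map. Put $m_k=\frac12(u_k\circ\langle y\rangle_{k-1}+\langle u\rangle_{k-1}\circ y_k)$. Then
$$
\sum_{k<t}\langle u\rangle_k\circ\langle y\rangle_k=\tfrac12\Gamma_t\,\mathbb E[u\circ y]+\sum_{k<t}m_k+O_\prec(1),\qquad \sum_{k<t}m_k\prec\sqrt{\Gamma_t}.
$$

*Proof.* The product $\pi_k=\langle u\rangle_k\circ\langle y\rangle_k\prec\beta_k$ satisfies
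$$
2\pi_{k-1}=\frac{\pi_{k-1}-\pi_k}{\beta_k}+\beta_k\pi_{k-1}+2(1-\beta_k)m_k+\beta_k\,u_k\circ y_k.
$$
The first term on the right has partial sums $O_\prec(1)$, by summation by parts. Since $p_2>1/2$, so do $\beta_k\pi_{k-1}$, $\beta_km_k$, and $\beta_k(u_k\circ y_k-\mathbb E[u\circ y])$. For the last two we use Lemma A.1(c), which also bounds $\sum m_k$. ∎

## Appendix B. Proofs of Section 3

We fix one value of $\mu$, put $\gamma_k=\mu\alpha_k$ for that constant, and argue on the event where $\mu$ takes this value. Conditional Taylor estimates are applied for large $k$ on the predictable event that $\|\delta_k\|$ is small. This changes only finitely many terms. Note that $L(\xi_k)\prec1$.

If $Q$ is an orthonormal basis of $\operatorname{range}(S)$, then $\Pi_S(M)=MQ(Q^\top M^2Q)^{-1}Q^\top M$. Its derivatives near $W$ are bounded uniformly in $S$. Hence $A(M)$ and $\Phi(M):=A(M)M^{-1}$ are smooth near $W$. We have
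$$
z_k=-\Phi(\tilde W_k)\bar\nabla\mathcal L_k+\mathcal M_k,\qquad\|\mathcal M_k\|\le2\|\tilde W_k^{-1}\bar\nabla\mathcal L_k\|, \tag{B.1}
$$
where $\mathcal M_k$ is centered given everything that precedes the sketches of iteration $k$.

### B.1 Proof of Lemma 3.4

*Step 1: derivative estimates.* Write $G_k=\nabla c(x_k)$. Taylor expansion gives
$$
\begin{aligned}
\hat\nabla\mathcal L(\cdot,\lambda^\star;\xi_k)-\nabla_x\mathcal L(x_k,\lambda^\star)&=\mathsf g_k+u_k+O_\prec(b_k^2),\\
\hat\nabla c-G_k&=\mathsf J_k+u_k'+O(b_k^2),\\
\hat\nabla^2\mathcal L(\cdot,\lambda_k;\xi_k)-B&=\mathsf H_k+u_k''+O(\|\delta_k\|)+O_\prec(b_k^2+\tilde b_k^2).
\end{aligned}
$$
Here $u_k,u_k',u_k''$ are centered given $\mathcal F_{k-1}$ and bounded by $CL(\xi_k)(\|\delta_k\|+\tilde b_k)$.

For the third line, the scalar difference quotient in $\hat\nabla^2h$ equals
$$
\nabla^2h(x_k)[\Delta_k,\tilde\Delta_k]+\tfrac12\tilde b_k\nabla^3h(x_k)[\Delta_k,\tilde\Delta_k,\tilde\Delta_k]+O_\prec(b_k^2+\tilde b_k^2).
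$$
After multiplication by $\operatorname{sym}(\tilde\Delta_k^{-1}\Delta_k^{-\top})$, the second term is odd in $\tilde\Delta_k$ and hence centered.

Averaging these expansions and using Lemma A.1(b) shows that $\tilde W_k\to W$.

*Step 2: a preliminary rate.* Let $e_k=\bar g_k+\bar G_k^\top\lambda^\star-\nabla_x\mathcal L(x_k,\lambda^\star)$ and $\epsilon_k=(e_k,\bar G_k-G_k)$. For large $k$,
$$
\bar\nabla\mathcal L_k=W\delta_k+e_k+O(\|\delta_k\|^2+\|\delta_k\|\|\epsilon_k\|). \tag{B.2}
$$

Suppose $\|\delta_k\|+\|\epsilon_k\|\prec k^{-q}$, which holds for $q=0$. Then $z_k,\mathcal M_k\prec k^{-q}$. The error $\epsilon_k$ follows the moving-average recursion with the inputs from Step 1 and an additional term $O(\|x_k-x_{k-1}\|)$. Lemma A.1 gives
$$
\epsilon_k-(\langle\mathsf g\rangle_k,\langle\mathsf J\rangle_k)\prec k^{-q}\big(\sqrt{\beta_k}+\alpha_k/\beta_k\big)+\tilde b_k\sqrt{\beta_k}+b_k^2. \tag{B.3}
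$$
Also,
$$
\delta_{k+1}=(I-\gamma_kA+o(\gamma_k))\delta_k+\gamma_k\big(\mathcal M_k+O(\|\epsilon_k\|+\sqrt{\alpha_k}\|z_k\|)\big).
$$
Subtract the solution of $y_{k+1}=(I-\gamma_kA)y_k+\gamma_k\mathcal M_k$, which is $O_\prec(\sqrt{\alpha_k}k^{-q})$, and apply Lemma A.1(a). We obtain
$$
\|\delta_k\|+\|\epsilon_k\|\prec\sqrt{\beta_k}+k^{-q}\alpha_k/\beta_k.
$$

Thus $q$ improves to $\min\{p_2/2,\ q+p_1-p_2\}$. After finitely many repetitions, $\delta_k,\epsilon_k,z_k,\mathcal M_k\prec\sqrt{\beta_k}$. Now (B.3) and (A.1) give
$$
e_k-\langle\mathsf g\rangle_k\ll k^{-1/2},\qquad\bar G_k-G_k-\langle\mathsf J\rangle_k\ll k^{-1/2}. \tag{B.4}
$$
Step 1 also yields $\tilde W_k-W\prec\sqrt{\beta_k}+\tilde b_k^2$. By (B.1) and (B.2), for some $R_k\ll k^{-1/2}$,
$$
z_k=-A\big(\delta_k+W^{-1}\langle\mathsf g\rangle_k\big)+\mathcal M_k+R_k,\qquad
\frac{\delta_{k+1}-\delta_k}{\gamma_k}=z_k+O_\prec(\sqrt{\alpha_k\beta_k}). \tag{B.5}
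$$

*Step 3: linearization.* Define $Y_0=0$ and
$$
Y_{k+1}=(I-\gamma_kA)Y_k-\gamma_kAW^{-1}\mathsf g_k.
$$
Then $Y_k\prec\sqrt{\alpha_k}$. Take $D_k$ from (A.2) with $u=\mathsf g$, and put $y_k=\delta_k-Y_k-\gamma_kAW^{-1}D_k$. By (B.5),
$$
y_{k+1}=(I-\gamma_kA)y_k+\gamma_k(\mathcal M_k+R_k'),\qquad R_k'\ll k^{-1/2}.
$$
Here the additional inputs have sizes $\alpha_k/\sqrt{\beta_k}$ and $k^{p_2/2-1}$. Lemma A.1 gives
$$
\delta_k-Y_k\ll k^{-1/2}, \tag{B.6}
$$
so $\delta_k\prec\sqrt{\alpha_k}$. Returning to Step 1 with this rate, we find
$$
\tilde W_k-W=\langle\mathsf E\rangle_k+O_\prec(\sqrt{\alpha_k}+\tilde b_k^2),\qquad
\mathsf E=\begin{pmatrix}\mathsf H&\mathsf J^\top\\\mathsf J&0\end{pmatrix}. \tag{B.7}
$$

*Step 4: sums.* Summation by parts gives
$$
\sum_{k<t}\frac{\delta_{k+1}-\delta_k}{\gamma_k}=\frac{\delta_t}{\gamma_t}-\frac{\delta_0}{\gamma_0}-\sum_{k=1}^t(\gamma_k^{-1}-\gamma_{k-1}^{-1})\delta_k\prec t^{p_1/2}. \tag{B.8}
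$$
Sum (B.5), using (A.2) and $\sum_{k<t}\mathcal M_k\prec\sqrt{\Gamma_t}$. This gives $\mathcal S_t+W^{-1}\sum_{k<t}\mathsf g_k\ll\sqrt t$, and hence $\mathcal S_t\prec\sqrt t$.

Expanding $c(\bar x_t)$ and each $c_k$ around $x^\star$ proves (2). Expanding $\mathcal L(\bar x_t,\lambda^\star)$ around its stationary point $x^\star$ proves (3). ∎

### B.2 Proof of Theorem 3.5

Since $NA^{-1}\Phi(W)=(0,I_m)$, equation (B.1) gives the exact identity
$$
c_k=-NA^{-1}\Big[z_k-\mathcal M_k+\big(\Phi(\tilde W_k)-\Phi(W)\big)\bar\nabla\mathcal L_k\Big].
$$
We sum the three terms, discarding remainders that are $\ll t^{p_1/2}$.

A second summation by parts, with $\mathcal S_k\prec\sqrt k$, bounds the last sum in (B.8) by $O_\prec(t^{p_1-1/2})$. By (B.5) and (B.6), the sum of the $z_k$ therefore contributes $Y_t/\gamma_t$. The sum of the $\mathcal M_k$ is negligible.

By (B.2), (B.4) and (B.7), the third term equals
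$$
\Phi'[\langle\mathsf E\rangle_k]\langle\mathsf g\rangle_k+O_\prec\big(\sqrt{\alpha_k\beta_k}+\tilde b_k^2\sqrt{\beta_k}+\beta_k^{3/2}\big).
$$
By (A.1) and Lemma A.2, its sum contributes $\frac12\Gamma_t\mathbb E[\Phi'[\mathsf E]\mathsf g]$.

Since $\mathbb E[\mathsf g\mid\Delta]=0$, we may replace $\mathsf E$ by $\mathsf H$ in this expectation. Moreover,
$$
\Phi'[\mathsf H]=A'[\mathsf H]W^{-1}-AW^{-1}\mathsf HW^{-1},
$$
and $NA^{-1}$ annihilates the second term because $(0,I_m)\mathsf H=0$. With (2), we conclude that
$$
N\mathcal S_t-\Gamma_t\nu+NA^{-1}Y_t/\gamma_t\ll t^{p_1/2}. \tag{B.9}
$$

The vector $Y_t$ is a weighted sum of i.i.d. vectors, with largest weight $O(\gamma_t)$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. The covariance entries of $Y_k$ satisfy
$$
C^{ij}_{k+1}=(1-a_i\gamma_k)(1-a_j\gamma_k)C^{ij}_k+\gamma_k^2a_ia_j\Sigma_{ij}.
$$
Hence $C_t^{ij}/\gamma_t\to a_ia_j\Sigma_{ij}/(a_i+a_j)$. Lyapunov's theorem gives
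$$
A^{-1}Y_t/\sqrt{\gamma_t}\Rightarrow\mathcal N\Big(0,\int_0^\infty e^{-uA}\Sigma e^{-uA}du\Big).
$$
Deleting $\mathsf g_0,\dots,\mathsf g_K$ changes the left side by $o(1)$. The limit therefore holds conditionally on any event of positive probability in $\mathcal F_K$. By approximation, it holds conditionally on the value of $\mu$. With (B.9) and (2), this proves the limit law.

Finally, suppose $\Omega\succ0$. Then $v^\top\Lambda v=0$ exactly when $e^{-uA}N^\top v$ is normal for all $u\ge0$. Equivalently, every spectral component of $N^\top v$ with respect to $A$ is normal. The matrices $A$ and $P$ have the same eigenspaces, which proves the last claim. ∎

### B.3 Proof of Proposition 3.6

For Kaczmarz sketches, $\mathbb E[\Pi_S(M)]=n^{-1}M\operatorname{diag}(M^2)^{-1}M$. Thus $\nu$ and $\det((0,I_m)PN^\top)$ are rational functions of $(B,G,\mathcal K)$. If the determinant is nonzero, then $P$ has no normal eigenvector. It suffices to show that neither function vanishes identically.

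Take $G=(I_m,0)$. For $B=I_d$, direct calculation gives $(0,I_m)PN^\top=I_m/(2n)$.

For $B=I_d-G^\top G$, we have $W^2=I$ and $P=I/n$. Then $A$ is a positive multiple of $I$, and $A'[\mathsf H]$ is a positive multiple of
$$
\mathsf HW+W\mathsf H-W\operatorname{diag}(W\mathsf H+\mathsf HW)W.
$$
Multiply by $N$ on the left and by $W^{-1}\mathsf g$ on the right. Since $NW=(0,I_m)$, only the first term survives. Hence $\nu$ is a nonzero multiple of $G\,\mathbb E[\mathsf H\mathsf g]$.

Choose gradient noise $\xi\sim\mathcal N(0,I_d)$ and Hessian noise $\xi_1I_d$. Then
$$
\mathbb E[\mathsf H\mathsf g]=\mathbb E[\xi_1(\Delta\Delta^\top)^2\xi]=d\,(1,0,\dots,0)^\top,
$$
so $\nu\ne0$. ∎

### B.4 Proof of Theorem 3.7

*Step 1: the feasibility recursion.* The primal part $z_k^x$ of the step now satisfies $\tilde G_kz_k^x=-c_k$. For large $k$,
$$
c_{k+1}=(1-\bar\alpha_k)c_k-\bar\alpha_k(\bar G_k-G_k)z_k^x+O_\prec(\alpha_k^2\beta_k).
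$$
Lemma A.1(a) gives $c_k\prec\beta_k$. Using (B.4) and (B.5), we can write $c_{k+1}=(1-\gamma_k)c_k+\gamma_k\varphi_k$, where
$$
\varphi_k-\langle\mathsf J\rangle_k\big(AW^{-1}\langle\mathsf g\rangle_k+A\delta_k-\mathcal M_k\big)\ll\sqrt{\beta_k/k}.
$$

Lemma A.1(c) gives $\sum_{k<t}\langle\mathsf J\rangle_k\mathcal M_k\prec1$. Next, use (A.2) with $u=\mathsf J$ and sum by parts:
$$
\sum_{k<t}\langle\mathsf J\rangle_kA\delta_k=\sum_{k<t}\mathsf J_kA\delta_k+\sum_{1\le k<t}D_kA(\delta_k-\delta_{k-1})+O_\prec(1)\prec t\alpha_t.
$$
The first sum on the right is a martingale of size $O_\prec(\sqrt{t\alpha_t})$, and the terms of the second are $O_\prec(\alpha_k)$.

Since $\mathbb E[\mathsf JAW^{-1}\mathsf g]=0$, Lemma A.2 now gives
$$
Q_t:=\sum_{k<t}(\varphi_k-m_k)\ll\sqrt{\Gamma_t},\qquad
m_k=\tfrac12\big(\mathsf J_kAW^{-1}\langle\mathsf g\rangle_{k-1}+\langle\mathsf J\rangle_{k-1}AW^{-1}\mathsf g_k\big).
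$$

*Step 2: reduction to a martingale.* The sequence $y_k=c_k-\gamma_kQ_k$ satisfies
$$
y_{k+1}=(1-\gamma_k)y_k+\gamma_km_k-\gamma_k^2Q_k+(\gamma_k-\gamma_{k+1})Q_{k+1}.
$$
The input $m_k$ contributes $O_\prec(\sqrt{\alpha_k\beta_k})$ by Lemma A.1(b), and $\sqrt{\alpha_k\beta_k}\ll\alpha_k\sqrt{\Gamma_k}$. With part (a), we get $c_k\ll\alpha_k\sqrt{\Gamma_k}$.

Sum the identity $c_k=\varphi_k-(c_{k+1}-c_k)/\gamma_k$ by parts and use (2). This yields
$$
N\mathcal S_t-\sum_{k<t}m_k\ll\sqrt{\Gamma_t}. \tag{B.10}
$$
The martingale does not involve $\mu$, so (B.10) holds almost surely on the whole probability space.

*Step 3: the functional limit.* Because $\mathbb E[\mathsf g\mid\Delta]=0$, the two terms of $m_k$ are conditionally uncorrelated. Their conditional covariances are quadratic in $\langle\mathsf g\rangle_{k-1}$ and $\langle\mathsf J\rangle_{k-1}$, respectively. Lemma A.2 shows that each contributes $\frac18\Gamma_t\mathbb E[\mathsf JA\Sigma A\mathsf J^\top]$ to leading order. Hence
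$$
\Gamma_t^{-1}\sum_{k<ut}\mathbb E[m_km_k^\top\mid\mathcal F_{k-1}]\to u^{1-p_2}\Lambda_0.
$$

The predictable covariation with $\sum\mathsf g_k$ is linear in $\sum\langle\mathsf J\rangle_{k-1}$. It is therefore $O_\prec(\sqrt t)=o(\sqrt{t\Gamma_t})$. The conditional fourth moments of $m_k$ are $O_\prec(\beta_k^2)$ and those of $\mathsf g_k$ are bounded, which gives the conditional Lindeberg condition.

Under that condition, convergence of the predictable covariance to a continuous deterministic function implies convergence to the Gaussian martingale with that covariance (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Lemma 3.4 and (B.10) complete the proof of the limit.

*Step 4: nondegeneracy.* A constraint-preserving sketch has $AN^\top=N^\top$. If $\Omega\succ0$, it follows that $\ker(A\Sigma A)=\operatorname{range}(N^\top)$. Thus $v^\top\Lambda_0v=0$ forces
$$
(v^\top G\Delta)\,\Delta^{-1}\in\operatorname{range}(G^\top)\quad\text{almost surely}.
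$$
Condition on the absolute values of the entries of $\Delta$. For $v\ne0$, flipping one sign shows that $v^\top G\Delta\ne0$ with probability at least $1/2$. On the other hand, a fixed set of $m$ coordinates determines every vector in $\operatorname{range}(G^\top)$. So $\Delta^{-1}$ lies in that space with probability at most $2^{m-d}\le1/4$, a contradiction. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 4.1

The Cameron–Martin space of $X$ consists of paths with $x(0)=0$ and $\|x\|^2=\int x'^2/\sigma^2<\infty$. Put
$$
y(u)=x(u)-ux(1),\qquad \mathcal Q(x)=x(1)^2-U^2\int y^2.
$$
The event $|T(X)|\ge U$ is $\mathcal Q(X)\ge0$. The form $\mathcal Q$ is trace class, and it is nonpositive on the hyperplane $x(1)=0$. Diagonalizing it gives
$$
\mathcal Q(X)\overset d=\kappa_0Z_0^2-\sum_{j\ge1}\kappa_jZ_j^2,
$$
with independent standard normal $Z_j$, $\kappa_0\ge0$, and $\kappa_1\ge\kappa_2\ge\dots\ge0$.

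For $\sigma\equiv1$, the sine expansion of the Brownian bridge gives $\kappa_0=1$ and $\kappa_j=U^2/(\pi j)^2$. It therefore suffices to prove $\kappa_0\le1$ and $\kappa_j\ge U^2/(\pi j)^2$.

Integration by parts gives $x(1)=\int\psi x'+\int\psi'y$. By Cauchy–Schwarz and (4),
$$
x(1)^2\le\|x\|^2+U^2\int y^2.
$$
Hence $\kappa_0\le1$.

Next, let $\tau(u)=\int_0^u\sigma$. Take $x=\sigma^{1/2}\,\eta\circ\tau$, with $\eta$ in the span of $\sin\pi\tau,\dots,\sin j\pi\tau$. Then $x(0)=x(1)=0$ and $\int x^2du=\int\eta^2d\tau$. Expanding $x'^2$ and integrating the cross term by parts gives
$$
\|x\|^2=\int\eta'^2d\tau+\int\Big(\frac{5\sigma'^2}{4\sigma^3}-\frac{\sigma''}{2\sigma^2}\Big)(\eta\circ\tau)^2du.
$$
The bracket equals $\frac13\sigma^{1/2}(\sigma^{-3/2})''$, which is nonpositive. Thus $-\mathcal Q(x)\ge U^2(\pi j)^{-2}\|x\|^2$ on a $j$-dimensional space. The max–min principle gives the bound on $\kappa_j$. ∎

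### C.2 Proof of Lemma 4.2

The function $\sigma^{-2}$ is concave and nondecreasing. Hence $\sigma^{-3/2}$ is concave, and $\sigma$ is convex and nonincreasing.

Put $y=1/(1+9u)$. Then
$$
\frac1{r+(1-r)u}=\frac{9y}{(10r-1)y+1-r}.
$$
Since $r\ge0.1$, the function $\sigma^2$ extends to a nonnegative concave function of $y\in(0,\infty)$. Therefore $\sigma$ is concave in $y$, and $\sigma(u)\ge\sigma(0)\sqrt y$ on $[0,1]$.

Let $\ell=u-\frac12$, $v=\sigma-1$, and $M=-\int\ell\sigma\ge0$. We prove three bounds.

*(i) $\int v^2\le17M^2$.* Let $v_*=\kappa(y-\int y)$, with $\kappa\ge0$ chosen so that $-\int\ell v_*=M$. The difference $h=v-v_*$ is orthogonal to affine functions of $u$. It is concave in $y$, so $\{h\ge0\}$ is an interval, and this interval is nondegenerate because $\int h=0$.

Subtract from the convex function $v+v_*$ its chord through the endpoints of that interval. The result has sign opposite to $h$. Therefore $\int v^2-\int v_*^2=\int h(v+v_*)\le0$. With $\bar y=\int y=(\ln10)/9$,
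$$
\int v_*^2=\frac{1/10-\bar y^2}{\big(\bar y/2-(1-\bar y)/9\big)^2}\,M^2\le16.9\,M^2.
$$

*(ii) $-\int\ell\sigma^2\ge2M$.* On $0\le z\le\frac12$, the functions
$$
z\big[\sigma(\tfrac12-z)-\sigma(\tfrac12+z)\big]\quad\text{and}\quad\sigma(\tfrac12-z)+\sigma(\tfrac12+z)
$$
are nondecreasing, with integrals $M$ and $1$. Their product has integral $-\int\ell\sigma^2$. Chebyshev's integral inequality gives the claim.

*(iii) $\int\ell^2\sigma^2+U^{-2}\le4/17$.* We have $\sigma(0)\le1/\int\sqrt y=(1+\sqrt{10})/2<2.1$. Jensen's inequality gives $\sigma(\frac12)\le1$. Thus $\sigma\le1+2.2|\ell|$ on $[0,\frac12]$, and $\sigma\le1$ on $[\frac12,1]$. The left side of (iii) is at most
$$
\frac1{12}+\frac{4.4}{64}+\frac{4.84}{160}+\frac1{25}<0.223<\frac4{17}.
$$

Now take $\psi=1+\epsilon\ell$ with $\epsilon=17M/2$. The three bounds give
$$
\int\big(\sigma^2\psi^2+U^{-2}\psi'^2\big)\le1+17M^2-4\epsilon M+\tfrac4{17}\epsilon^2=1.\qquad∎
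$$

### C.3 Proof of Theorem 4.3

*(a)* Take any sequence $w_t\ne0$, and write $w_t=w_t'+N^\top v_t$ with $w_t'\in\ker N$. Coverage is unchanged by scaling $w_t$, so we may assume $t\|w_t'\|^2+\Gamma_t\|v_t\|^2=1$. Every subsequence has a further subsequence along which $(\sqrt t\,w_t',\sqrt{\Gamma_t}\,v_t)\to(a,v)\ne0$.

Along it, Theorem 3.7 shows that $x\mapsto w_t^\top\mathcal S_{\lfloor xt\rfloor}$ converges to a Gaussian martingale with variance density
$$
a^\top\Sigma a+(1-p_2)\,v^\top\Lambda_0v\,x^{-p_2}>0.
$$
Take increments from $x=r$ and substitute $x=r+(1-r)u$. Up to a constant factor, the resulting process $X$ has the form in Lemma 4.2. Its paths are continuous and almost surely not linear, so the discrete studentized statistic converges in law to $T(X)$.

Theorem 4.1 bounds the upper limit of the noncoverage probability by $\phi$. Since $w_t$ was arbitrary, this bound is uniform. A fixed nonzero $w\in\ker N$ gives constant variance and attains it.

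*(b)* A fixed direction that is not normal gives the limit $T(\mathbb B)$. A normal direction gives $\sigma(u)=(1-a)u^{-a}$, with $a=p_2/2\in(\frac14,\frac12)$. For $\psi(u)=2u$, the second integral in (4) is
$$
\frac{4(1-a)^2}{3-2a}+\frac4{U^2}\le0.9+\frac4{6.4^2}<1.
$$
Theorem 4.1 therefore applies to the normalized profile $(u+\varepsilon)^{-a}$ for small $\varepsilon>0$. As $\varepsilon\to0$, the processes converge uniformly in probability. The limiting Gaussian quadratic form has no atom, so the inequality passes to the limit.

*(c)* Put $a=1-p_2$, so that $a>p_1/2>1/3$. By (B.9), $w^\top\mathcal S_j/\Gamma_j\to v^\top\nu\ne0$ almost surely. The absolute value of the statistic therefore converges almost surely to
$$
\Big(\int_0^1(g_a(u)-u)^2du\Big)^{-1/2},\qquad g_a(u)=\frac{(r+(1-r)u)^a-r^a}{1-r^a}.
$$

The function $x^a$ is concave in $x$ and convex in $x^{1/3}$, so $u\le g_a(u)\le g_{1/3}(u)$. Write $y=g_{1/3}(u)$ and $\rho=r^{1/3}$. Solving for $u$ gives
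$$
y-u=\frac{(1-\rho)\,[3\rho+(1-\rho)(1+y)]}{1+\rho+\rho^2}\,y(1-y)
\le\Big(\frac3{1+\rho+\rho^2}-1\Big)y(1-y).
$$
For $r\ge0.1$, the last coefficient is less than $0.787$. Since $y-u$ vanishes at both endpoints,
$$
\int(y-u)^2du=\int(y-u)^2dy\le0.787^2/30.
$$
The limit is thus at least $\sqrt{30}/0.787>6.95$, which exceeds the critical value $6.747$. ∎
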